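\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Jackknife Empirical Likelihood for Gini Correlations:\\
Sharp Error Rates, Heavy Tails and Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sang, Dang and Zhao stated Wilks' theorems for the jackknife empirical likelihood (JEL) of a Gini correlation and of the difference of the two Gini correlations, assuming finite second moments and non-degeneracy. We show that their plug-in statistic for the difference converges to a multiple of $\chi^2_1$, and that the multiple can be any nonnegative number. We then construct a JEL ratio, with a vanishing random perturbation, whose limit is $\chi^2_1$ for every law with continuous margins and tails of order $u^{-2}$. Neither finite variance nor non-degeneracy is required. Under moments of order $q\in(2,3]$, the worst-case error of the chi-square approximation has exact order $\min\{1,n^{1-q/2}(\sigma_0^2+\eps^2)^{-q/2}\}$, where $\sigma_0^2\ge0$ is a lower bound on the asymptotic variance and $\eps\ge0$ is the size of the perturbation. This determines when Wilks' theorem holds uniformly over all copulas. For a single Gini correlation $\gamma$ we obtain the same sharp rate in $n$, prove that non-degeneracy is equivalent to $|\gamma|<1$, and reduce the second moment assumption to a first moment and a domain of attraction condition.

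\medskip
\noindent{\bf Keywords:} Jackknife empirical likelihood; Gini correlation; Wilks' theorem; Berry--Esseen bound; Infinite variance; Uniform inference
\end{abstract}

\section{Introduction}

The Gini correlation of Schechtman and Yitzhaki \cite{SY} measures dependence through the values of one variable and the ranks of the other. Let $Z=(X,Y)$ have marginal distribution functions $F$ and $G$, assumed continuous throughout. Its two Gini correlations and their difference are
\[
\gamma_1=\frac{\operatorname{cov}(X,G(Y))}{\operatorname{cov}(X,F(X))},\qquad
\gamma_2=\frac{\operatorname{cov}(Y,F(X))}{\operatorname{cov}(Y,G(Y))},\qquad
\Delta=\gamma_1-\gamma_2 .
\]
They exist as soon as the means do, which makes them attractive for incomes and asset returns. The hypothesis $H_0:\Delta=0$ arises when mean-variance and mean-Gini portfolios are compared (\cite{SYA}).

Empirical likelihood (EL) is due to Owen \cite{Owen}. Jing, Yuan and Zhou \cite{JYZ} extended it to $U$-statistics by applying it to jackknife pseudo-values. This jackknife empirical likelihood (JEL) has since been developed for $U$-structured estimating equations (\cite{LXZ}, \cite{PT}, \cite{SDZ2}) and for nonstandard asymptotics (\cite{MO}). Sang, Dang and Zhao \cite{SDZ} applied it to Gini correlations. Their Theorem 2.1 gives a $\chi^2_1$ limit for $\gamma_1$, and their Theorem 3.1 asserts the same limit for $\Delta$ when an estimate of $\gamma_2$ is plugged in. Both assume $\E X^2+\E Y^2<\infty$ and a positive projection variance, and neither has an error rate.

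More is known for related statistics. Nasari \cite{Nasari} proved asymptotic normality of Studentized $U$-statistics when the kernel has a moment of order $5/3$ and its projection is attracted to the normal law. Beare and Kaji \cite{BK} linearized the univariate integrated quantile process under conditions implied by a finite mean. Cheng \cite{Cheng} gave a rate slower than $n^{-1/2}$ for jackknifed functions of $U$-statistics. The rate $n^{-1/2}$ for Studentized $U$-statistics is established in \cite{WJZ} and, under minimal moments, by Jing, Liu, Wang and Zhou \cite{JLWZ}. For EL ratios, the classical rates come from Edgeworth expansions, which use many moments and Cram\'er's condition (\cite{DHR}). We know of no earlier Berry--Esseen bound for a JEL ratio under three or fewer moments.

We first show that Theorem 3.1 of \cite{SDZ} is false as stated (we refer throughout to the arXiv version of June 2018). For bounded independent $X$ and $Y$, the limiting size of that test can be any number in $[0,1)$. Jackknifing both correlations removes the cause of this failure, but a second difficulty remains. The asymptotic variance of the estimator of $\Delta$ can vanish, and it does so for two independent uniform variables. We therefore allow a small random perturbation of the pseudo-values. The idea is borrowed from Schennach and Wilhelm \cite{SW}, who used a vanishing reweighting of the sample to remove a similar degeneracy in model selection. The resulting ratio satisfies Wilks' theorem under strictly weaker assumptions than those of \cite{SDZ}. Our main result, Theorem \ref{thm:rate}, gives matching upper and lower bounds on its error, with or without the perturbation.

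Section 2 treats a single Gini correlation and Section 3 the equality test. Section 4 summarizes the results and their limits. The proofs are in the Appendix.

\section{JEL for a single Gini correlation}

Let $Z',Z_1,\dots,Z_n$ be independent copies of $Z$, with $n\ge3$. Put
\[
h_1(z,z')=(x-x')\sgn(y-y'),\qquad h_2(z,z')=|x-x'|,\qquad \delta_X=\E|X-X'| .
\]
Then $\gamma_1=\E h_1(Z,Z')/\delta_X$. For a symmetric kernel $h$, let $U_n(h)$ be its $U$-statistic and let $V(h)$ be the vector of pseudo-values
\[
V_i(h)=nU_n(h)-(n-1)U_{n-1}^{(-i)}(h),
\]
where $(-i)$ indicates that $Z_i$ is deleted. The estimator of $\gamma_1$ is $\hat\gamma_1=U_n(h_1)/U_n(h_2)$. For $v\in\mathbb R^n$ define
\begin{equation}\label{eq:ell}
\ell(v)=-2\log\max\Big\{\prod_i np_i:\ p_i\ge0,\ \sum_i p_i=1,\ \sum_i p_iv_i=0\Big\}
=2\sup_\lambda\sum_i\log(1+\lambda v_i).
\end{equation}
The second expression is the usual dual form, with $\lambda$ restricted by $1+\lambda v_i>0$ for all $i$. Both expressions may be infinite. The JEL statistic of \cite{SDZ} is
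\[
\ell_1(\gamma)=\ell\big(V(h_1-\gamma h_2)\big).
\]

Write $k=h_1-\gamma_1h_2$ and $\tilde X=(X-\E X)/\delta_X$. The influence function of $\gamma_1$ and its variance are
\[
\phi_1(z)=2\,\E k(z,Z')/\delta_X,\qquad \sigma_1^2=\E\phi_1(Z)^2\in[0,\infty].
\]
A centered variable $\zeta$ is in the domain of attraction of the normal law, written $\zeta\in\mathrm{DAN}$, if it is not almost surely zero and $u^2P(|\zeta|>u)/\E[\zeta^2;|\zeta|\le u]\to0$ as $u\to\infty$. We measure the error in Wilks' theorem for a statistic $L$ by
\[
d(L)=\sup_x|P(L\le x)-P(\chi_1^2\le x)| .
\]
Constants $C_M$ depend only on $q$ and $M$.

\begin{theorem}\label{thm:single}
Suppose that $\E|X|<\infty$ and $|\gamma_1|<1$. No moment of $Y$ is assumed.
\begin{enumerate}
\item[(i)] We have $\sigma_1>0$. If $\tilde X$ has a density bounded by $B$, then $\sigma_1\ge(1-|\gamma_1|)^{5/2}/(91B)$.
\item[(ii)] If $\phi_1(Z)\in\mathrm{DAN}$, then $\ell_1(\gamma_1)\dto\chi_1^2$. This condition holds whenever $P(|X|>u)=O(u^{-2})$.
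\item[(iii)] If $2<q\le3$ and $\E|\tilde X|^q\le M$, then $d(\ell_1(\gamma_1))\le C_M\,n^{1-q/2}\sigma_1^{-q}$ for all $n\ge3$.
\end{enumerate}
\end{theorem}

Parts (i) and (iii) bound the coverage error of $\{\gamma:\ell_1(\gamma)\le\chi^2_{1,1-\alpha}\}$ by a quantity that depends on the copula only through $|\gamma_1|$. The order $n^{1-q/2}$ is best possible, as shown at the end of the proof of Theorem \ref{thm:rate}. The condition $|\gamma_1|<1$ is necessary: otherwise $k$ has constant sign and mean zero, so that $\ell_1(\gamma_1)=0$ almost surely.

\begin{remark}
Part (ii) covers $t(2)$ margins under every copula with $|\gamma_1|<1$. It also covers some laws with no moment beyond the first, to which \cite{Nasari} does not apply. Let $X$ be symmetric and integrable, and let $Y=e/|X|$ with $e$ an independent random sign. Then $\gamma_1=0$, and $|\phi_1(z)|=2|x|P(|X|\ge|x|)/\delta_X$ on the support of $Z$, which is bounded.
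\end{remark}

\section{JEL test for the equality of the two Gini correlations}

Define $\delta_Y$, $\tilde Y$, $\hat\gamma_2$, $\phi_2$ and $\sigma_2$ by exchanging the coordinates, and put
\[
\hat\Delta=\hat\gamma_1-\hat\gamma_2,\qquad \phi=\phi_1-\phi_2,\qquad \sigma^2=\E\phi(Z)^2 .
\]

\subsection{The plug-in ratio}

The statistic of \cite[Theorem 3.1]{SDZ} holds $\hat\gamma_2$ fixed while observations are deleted. In our notation it is $\ell_1(\Delta+\hat\gamma_2)$. By Theorem \ref{thm:single}(i), the assumptions of the next theorem are exactly those made there.

\begin{theorem}\label{thm:plug}
If $\E X^2+\E Y^2<\infty$ and $|\gamma_1|<1$, then
\[
\ell_1(\Delta+\hat\gamma_2)\dto\kappa\chi_1^2,\qquad \kappa=\sigma^2/\sigma_1^2 .
\]
For independent normal variables, $\kappa=2-6/\pi$. If $X$ is uniform and $Y=U^m$, where $m\ge1$ is real and $U$ is uniform on $[0,1]$ and independent of $X$, then
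\begin{equation}\label{eq:power}
\kappa=\sigma^2=\frac{(m-1)^2}{3(2m+1)} .
\end{equation}
\end{theorem}

In all these examples $H_0$ is true, and (\ref{eq:power}) takes every value in $[0,\infty)$. The nominal $5\%$ test has limiting size below $10^{-9}$ in the normal case, about $0.14$ for $m=13$, and about $0.43$ for $m=40$.

\begin{remark}
The proof in \cite{SDZ} discards the term $(\hat\gamma_2-\gamma_2)U_n(h_2)$, which has the same order $n^{-1/2}$ as the leading term. A rescaled limit is typical of plug-in EL (\cite{HMV}). By construction, the plug-in interval for $\Delta$ is a translate of the interval for $\gamma_1$. The intervals tabulated in \cite{SDZ} are not, so the numerical work there appears to use a different statistic.
\end{remark}

\subsection{Wilks' theorem without non-degeneracy}

Let $e_1,\dots,e_n$ be independent symmetric random signs, independent of the data. For $\eps\in[0,1]$ define
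\[
J_i=n\hat\Delta-(n-1)\hat\Delta^{(-i)},\qquad
\ell_{n,\eps}(t)=\ell\big((J_i+\eps e_i-t)_{i\le n}\big),\qquad
I_{n,\eps}=\{t:\ell_{n,\eps}(t)\le\chi^2_{1,1-\alpha}\}.
\]
The test rejects $H_0$ when $0\notin I_{n,\eps}$. The choice $\eps=0$ gives the non-randomized JEL of Tukey's pseudo-values. After sorting, all the $J_i$ are obtained from cumulative sums, so they cost $O(n\log n)$ operations.

\begin{theorem}\label{thm:wilks}
Let $\eps_n\in[0,1]$ and $\eps_n\to0$. Then $\ell_{n,\eps_n}(\Delta)\dto\chi_1^2$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\E|X|^{4/3}+\E|Y|^{4/3}<\infty$ and $\phi(Z)\in\mathrm{DAN}$. Here $\eps_n=0$ is allowed.
\item[(ii)] $\sigma=0$, and for some $p\in(4/3,2]$ we have $\E|X|^p+\E|Y|^p<\infty$ and $n^{3/2-2/p}\eps_n\to\infty$.
\end{enumerate}
In either case, if $\sigma<\infty$, the length of $I_{n,\eps_n}$ is $2\{\chi^2_{1,1-\alpha}(\sigma^2+\eps_n^2)/n\}^{1/2}\{1+o_p(1)\}$.

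In particular, if $\eps_n=n^{-c}$ with $0<c<1/2$, then $\ell_{n,\eps_n}(\Delta)\dto\chi_1^2$ for every law with continuous margins and $P(|X|+|Y|>u)=O(u^{-2})$.
\end{theorem}

Thus the perturbation has no first-order cost when $0<\sigma<\infty$, and the interval has length $o_p(n^{-1/2})$ when $\sigma=0$.

\subsection{The exact order of the error}

Let $\mathcal P(q,M,\sigma_0)$ be the class of laws with continuous margins such that $\E|\tilde X|^q+\E|\tilde Y|^q\le M$ and $\sigma\ge\sigma_0$. For $\sigma_0=0$ this class places no restriction on the copula. Negative powers of $0$ are read as $\infty$.

\begin{theorem}\label{thm:rate}
Let $2<q\le3$.
\begin{enumerate}
\item[(i)] For every law in $\mathcal P(q,M,0)$, every $n\ge3$ and every $\eps\in[0,1]$,
\[
d(\ell_{n,\eps}(\Delta))\le C_M\,n^{1-q/2}(\sigma^2+\eps^2)^{-q/2}.
\]
\item[(ii)] There is an absolute constant $c>0$ with the following property. For each $\sigma_0\ge0$ there are $M_0$ and $n_0$ such that, for all $M\ge M_0$, $n\ge n_0$ and $\eps\in[0,1]$,
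\[
\sup_{P\in\mathcal P(q,M,\sigma_0)}\big|P(\ell_{n,\eps}(\Delta)\le\chi^2_{1,0.95})-0.95\big|
\ge c\min\big\{1,\ n^{1-q/2}(\sigma_0^2+\eps^2)^{-q/2}\big\}.
\]
\end{enumerate}
Consequently, for large $M$, Wilks' theorem for $\ell_{n,\eps_n}(\Delta)$ holds uniformly over $\mathcal P(q,M,0)$ if and only if $n^{1/2-1/q}\eps_n\to\infty$.
\end{theorem}

With three moments and $\sigma$ bounded away from zero, the non-randomized ratio therefore has worst-case error of exact order $n^{-1/2}$. Uniformity over all copulas requires $\eps_n=a_nn^{1/q-1/2}$ with $a_n\to\infty$. At a degenerate law the interval then has length of order $a_nn^{1/q-1}$. The next result shows that, apart from the factor $a_n$, which may grow arbitrarily slowly, no other method does better.

\begin{theorem}\label{thm:length}
Let $2<q\le3$ and let $M$ exceed a suitable absolute constant. Let $I_n$ be any intervals, possibly randomized, with $\liminf_n\inf_{P\in\mathcal P(q,M,0)}P(\Delta\in I_n)\ge1-\alpha$. If $X$ and $Y$ are independent and uniform on $[-1,1]$, then for every $\eta\in(0,1)$,
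\[
\liminf_n P\big(\operatorname{length}(I_n)\ge\eta\,n^{1/q-1}\big)\ge1-2\alpha-\eta .
\]
\end{theorem}

\begin{remark}
The upper bounds rest on Lemma \ref{lem:BE}, which is not specific to Gini correlations. Let $h$ be any square-integrable symmetric kernel of degree two, with mean $\theta$ and with centered projection $g$ of variance $\sigma_g^2>0$. Lemmas \ref{lem:U} and \ref{lem:BE} show that the JEL ratio of \cite{JYZ} satisfies
\[
d\big(\ell(V(h-\theta))\big)\le C\Big\{\frac{\E|g(Z)|^q}{\sigma_g^q\,n^{q/2-1}}+\frac{(\E h^2)^{1/2}}{\sigma_g\sqrt n}\Big\},\qquad 2<q\le3,
\]
with $C$ absolute.
\end{remark}

\section{Conclusion}

The plug-in JEL ratio for $\Delta$ does not in general have a $\chi^2_1$ limit. Jackknifing both correlations and adding a vanishing perturbation gives that limit under all the laws considered in \cite[Theorem 3.1]{SDZ}, and under a class of laws with infinite variance. For moment orders in $(2,3]$, the worst-case error is determined up to constants, jointly in the sample size and the perturbation, for every fixed lower bound on the variance. The following questions are not settled here.
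\begin{itemize}
\item We do not claim that the DAN condition is necessary, or that the exponent $4/3$ in Theorem \ref{thm:wilks} is best possible.
\item The two-sample ratio of \cite[Section 4]{SDZ} is not treated. An error bound for it would need a bivariate version of Lemma \ref{lem:BE}.
\end{itemize}

\section{Appendix}

The letters $C,C_1,C_2$ denote absolute constants. All our statistics are invariant under increasing affine maps of either coordinate. Unless a law is specified explicitly, we therefore assume $X=\tilde X$, and also $Y=\tilde Y$ when $Y$ is integrable. Then $\E|X|\le\delta_X=1$ and $|\phi_1(z)|\le4(1+|x|)$, and likewise for $Y$.

For $v\in\mathbb R^n$, let $\|v\|$ be the Euclidean norm and put $\|v\|_*=|\sum_iv_i|+\|v\|$. Split $\{1,\dots,n\}$ into three blocks $\mathcal B_1,\mathcal B_2,\mathcal B_3$, each of size at least $\lfloor n/3\rfloor$. A random variable \emph{avoids} $\mathcal B_a$ if it is a function of the observations indexed outside $\mathcal B_a$.

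Besides the Marcinkiewicz--Zygmund strong law and the inequalities of Rosenthal and von Bahr--Esseen (see \cite{Petrov}), we use three known facts.
\begin{enumerate}
\item[(F1)] (See \cite{GGM}.) If $\zeta_i$ are i.i.d., centered and in DAN, there are $b_n>0$ with $b_n^2/n\to\E\zeta_1^2\in(0,\infty]$ such that $\sum_i\zeta_i/b_n\dto N(0,1)$, while $\sum_i\zeta_i^2/b_n^2\to1$ and $\max_i|\zeta_i|/b_n\to0$ in probability.
\item[(F2)] (\cite{BG}, \cite{Shao}.) If $\xi_i$ are i.i.d.\ and centered, $n\E\xi_1^2=1$ and $2<q\le3$, then $\sup_x|P(\sum_i\xi_i/\|\xi\|\le x)-\Phi(x)|\le Cn\E|\xi_1|^q$, with $0/0=0$.
\item[(F3)] (\cite{Esseen}.) If $\eta_1,\eta_2,\dots$ are i.i.d.\ and $u>0$, then
\[
\sup_yP\Big(\Big|\sum_{i\le m}\eta_i-y\Big|\le u\Big)\le Cu\,\big[m\,\E\min\{(\eta_1-\eta_2)^2,u^2\}\big]^{-1/2}.
\]
\end{enumerate}

\subsection*{Linearization of the pseudo-values}

For an integrable symmetric kernel $h$ with mean $\theta$, put $g(z)=\E h(z,Z')-\theta$ and $\psi(z,z')=h(z,z')-\theta-g(z)-g(z')$. Define
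\[
\Psi_i=\sum_{j\ne i}\psi(Z_i,Z_j),\qquad \Gamma(h)=\|\Psi\|_*/n,\qquad \rho_i(h)=V_i(h)-\theta-2g(Z_i).
\]

\begin{lemma}\label{lem:U}
\begin{enumerate}
\item[(a)] $\|\rho(h)\|_*\le C\Gamma(h)$ and $|U_n(h)-\theta|\le2|\sum_ig(Z_i)|/n+\Gamma(h)/(n-1)$.
\item[(b)] If $\E h^2<\infty$, then $\Gamma(h)+\sqrt n\,|U_n(h)-\theta|\le\Lambda_1+\Lambda_2+\Lambda_3$, where $\Lambda_a\ge0$ avoids $\mathcal B_a$ and $\E\Lambda_a^2\le C\E h^2$.
\item[(c)] If $h\in\{k,h_2\}$ and $\E|X|^p<\infty$ with $1\le p<2$, then $\Gamma(h)=o_p(n^{1/p-1/2})$.
\end{enumerate}
\end{lemma}

\pf{Proof.} Directly from the definition,
\begin{equation}\label{eq:V}
V_i(h)=\frac2{n-2}\sum_{j\ne i}h(Z_i,Z_j)-\frac n{n-2}U_n(h),\qquad \sum_iV_i(h)=nU_n(h).
\end{equation}
Hence $\rho_i(h)=V_i(\psi)=2\Psi_i/(n-2)-\sum_j\Psi_j/\{(n-1)(n-2)\}$ and $\sum_i\rho_i(h)=\sum_j\Psi_j/(n-1)$. This gives (a).

For (b), assign each unordered pair $\{i,j\}$ to one block that contains neither index. Let $\Psi^a$ be the vector of row sums over the pairs assigned to $\mathcal B_a$, so that $\Psi=\sum_a\Psi^a$. The variables $\psi(Z_i,Z_j)$, $i<j$, are orthogonal, so $\E\|\Psi^a\|_*^2\le Cn^2\E h^2$. By (a) we may take
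\[
\Lambda_a=\frac2n\|\Psi^a\|_*+\frac2{\sqrt n}\Big|\sum_{i\in\mathcal B_{a+1}}g(Z_i)\Big|,\qquad \mathcal B_4=\mathcal B_1 .
\]

For (c), write $h(z,z')=x\,b(z,z')+x'b(z',z)$ with $|b|\le2$. Put $b_0(z,z')=b(z,z')-\E b(z,Z')$. For a function $u$, let
\[
f_u(z,z')=u(x)b_0(z,z')-\E[u(X)b_0(Z,z')],\qquad \psi_u(z,z')=f_u(z,z')+f_u(z',z).
\]
The kernel $\psi_u$ has mean zero in each argument. Moreover $\psi=\psi_{u_1}+\psi_{u_2}$, where $u_1(x)=x1\{|x|\le n^{1/p}\}$ and $u_2(x)=x-u_1(x)$. By dominated convergence,
\[
\E u_1(X)^2=o(n^{2/p-1}),\qquad \E|u_2(X)|=o(n^{1/p-1}),\qquad nP(|X|>n^{1/p})\to0 .
\]
Part (b) now gives $\Gamma(\psi_{u_1})=o_p(n^{1/p-1/2})$. With probability tending to one, all $u_2(X_i)$ vanish. In that case $\psi_{u_2}(Z_i,Z_j)=-w_i-w_j$, where $w_i=w(Z_i)$ and $w(z')=\E[u_2(X)b_0(Z,z')]$. The $w_i$ are i.i.d., centered and bounded by $4\E|u_2(X)|$. The row sums equal $-(n-2)w_i-\sum_jw_j$, so on this event $\Gamma(\psi_{u_2})\le3\|w\|_*$. Finally, $\|w\|_*=o_p(n^{1/p-1/2})$ by Chebyshev's inequality. \done

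Let $\mathcal H$ consist of $k$, $h_2$ and their two counterparts with the coordinates exchanged. Put $A_i=1+|X_i|+|Y_i|$, so that $\E A_i\le3$, and define
\[
\Gamma=\sum_{h\in\mathcal H}\Gamma(h),\qquad
\Theta=\sum_{h\in\mathcal H}|U_n(h)-\E h|,\qquad
Q=\frac1n\sum_iA_i^2,\qquad
r_i=J_i-\Delta-\phi(Z_i).
\]

\begin{lemma}\label{lem:J}
There is an absolute $c_1>0$ such that, on $E_n=\{\sum_iA_i\le4n,\ \Theta\le1/4,\ Q\le c_1n\}$,
\begin{equation}\label{eq:r}
\Big|\sum_ir_i\Big|\le C(\Gamma+n\Theta^2+Q),\qquad \|r\|\le C(\Gamma+\Theta\sqrt{nQ}+Q).
\end{equation}
If $\E A_1^p<\infty$ with $1\le p<2$, then $\|r\|_*=o_p(n^{2/p-1})$. Also, $\|r\|_*=O_p(1)$ uniformly over any class of laws on which $\E A_1^2$ is bounded.
\end{lemma}

\pf{Proof.} Put $\hat\delta=U_n(h_2)$, $\hat k=h_1-\hat\gamma_1h_2$ and $J_{1i}=n\hat\gamma_1-(n-1)\hat\gamma_1^{(-i)}$. Since $U_n(\hat k)=0$, we have $V_i(\hat k)=(n-1)\hat\delta^{(-i)}(\hat\gamma_1-\hat\gamma_1^{(-i)})$. Thus
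\[
J_{1i}=\hat\gamma_1+V_i(\hat k)/\hat\delta^{(-i)} .
\]
On $E_n$, formula (\ref{eq:V}) bounds $|V_i(k)|$, $|V_i(\hat k)|$ and $|V_i(h_2)|$ by $CA_i$. Also $3/4\le\hat\delta\le5/4$, and
\[
|\hat\delta-\hat\delta^{(-i)}|=|V_i(h_2)-\hat\delta|/(n-1)\le CA_i/n\le C\sqrt{c_1}\le1/4
\]
if $c_1$ is small. Therefore $J_{1i}$ differs from $J'_{1i}=\hat\gamma_1+V_i(\hat k)/\hat\delta$ by at most $CA_i^2/n$, and $\|J_1-J_1'\|_*\le CQ$. Next, $\hat\gamma_1-\gamma_1=U_n(k)/\hat\delta$ and
\[
J'_{1i}-\gamma_1-V_i(k)=(\hat\gamma_1-\gamma_1)\{1-V_i(h_2)/\hat\delta\}+V_i(k)(1/\hat\delta-1).
\]
This is at most $C\Theta A_i$ in modulus. Its sum over $i$ is $nU_n(k)(1/\hat\delta-1)$, which is at most $2n\Theta^2$ in modulus. Finally $V_i(k)=\phi_1(Z_i)+\rho_i(k)$. Lemma \ref{lem:U}(a) and the same argument for $\gamma_2$ prove (\ref{eq:r}).

In particular, $\|r\|_*\le C(\Gamma+n\Theta^2+Q)$ on $E_n$. If $\E A_1^p<\infty$ with $p<2$, Lemma \ref{lem:U} and the Marcinkiewicz--Zygmund law give
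\[
\Gamma=o_p(n^{1/p-1/2}),\qquad \Theta=o_p(n^{1/p-1}),\qquad Q=o_p(n^{2/p-1}).
\]
If $\E A_1^2$ is bounded, then $\Gamma$, $n\Theta^2$ and $Q$ have bounded means, by Lemma \ref{lem:U}(b). In both cases $P(E_n)\to1$, uniformly in the second case, and the claims follow. \done

\subsection*{Approximation of the likelihood ratio}

Define the signed root $\varrho(v)=\sgn(\sum_iv_i)\sqrt{\ell(v)}$. Since $\ell(v)=0$ when $\sum_iv_i=0$, we always have $\varrho^2=\ell$.

\begin{lemma}\label{lem:EL}
Let $v\ne0$, $u=v/\|v\|$ and $t=\sum_iu_i$. If $|t|\max_i|u_i|\le1/4$, then
\[
|\varrho(v)-t|\le16t^2\sum_i|u_i|^3 .
\]
In particular, if random vectors satisfy $\sum_iv_i=O_p(1)$, $\|v\|=1+o_p(1)$ and $\max_i|v_i|=o_p(1)$, then $\varrho(v)=\sum_iv_i+o_p(1)$.
\end{lemma}

\pf{Proof.} We may assume $t>0$. The function $f(\lambda)=\sum_i\log(1+\lambda u_i)$ is concave, and $f'(\lambda)=t-\lambda\sum_iu_i^2/(1+\lambda u_i)$. On $[0,2t]$ we have $|\lambda u_i|\le1/2$. Hence $f'(0)>0$ and $f'(2t)\le t-4t/3<0$, so the maximum lies in $[0,2t]$. On this interval $|f(\lambda)-\lambda t+\lambda^2/2|\le8t^3\sum_i|u_i|^3$. Thus $|\ell(v)-t^2|\le16t^3\sum_i|u_i|^3$, and we divide by $\sqrt{\ell(v)}+t\ge t$. The last assertion follows from $\sum_i|u_i|^3\le\max_i|u_i|$. \done

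The next lemma is the main tool. Its proof reduces the problem to concentration on an interval of random length, as in Chen and Shao \cite{CS}. It uses the variables $\xi_i-x\xi_i^2/2$, which are standard for self-normalized sums (see \cite{Shao}). Setting aside a block of observations is also a classical device (\cite{CJ}). Here we dominate the whole error by three variables, each of which avoids one block. Only their means then have to be estimated.

\begin{lemma}\label{lem:BE}
Let $2<q\le3$. Let $\omega_1,\dots,\omega_n$ be i.i.d.\ observations, and let $\xi_i=\xi(\omega_i)$ satisfy $\E\xi_1=0$, $n\E\xi_1^2=1$ and $n\E|\xi_1|^q\le\beta$. Let $\Lambda=1+\Lambda_1+\Lambda_2+\Lambda_3$, where $\Lambda_a\ge0$ avoids $\mathcal B_a$ and $\E\Lambda_a^2\le1$. Suppose that a random vector $R$ satisfies, with probability at least $1-\beta$,
\begin{equation}\label{eq:hyp}
\Big|\sum_iR_i\Big|\le\beta\Lambda^2,\qquad \|R\|\le\beta\Lambda .
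\end{equation}
Then $\sup_x|P(\varrho(\xi+R)\le x)-\Phi(x)|\le C\beta$, and hence $d(\ell(\xi+R))\le2C\beta$.
\end{lemma}

\pf{Proof.} We may assume $\beta\le1/256$. By Lyapunov's inequality, $\beta\ge n^{1-q/2}\ge n^{-1/2}$. In particular each block has at least $n/4$ elements.

\emph{Step 1: a dominating variable.} Put $\bar\xi_i=\xi_i1\{|\xi_i|\le1\}$, $\tau_i=\bar\xi_i^2-\E\bar\xi_i^2$, and
\[
W_a=\sum_{i\in\mathcal B_a}\xi_i,\qquad N_a=\sum_{i\in\mathcal B_a}|\bar\xi_i|^3,\qquad H_a=\sum_{i\in\mathcal B_a}\tau_i .
\]
Let $W=\sum_aW_a$, $W_*=1+\sum_a|W_a|$, $L=\Lambda+W_*$ and
\[
D=\beta L^2+W_*^2\sum_a(N_a+H_a^2).
\]
We have $\E W_a^2\le1$, $\E N_a\le\beta$ and $\E H_a^2\le n\E\tau_1^2\le\beta$. For $i\in\mathcal B_a$, the variable $W_a-\xi_i$ is centered and independent of $\xi_i$. Hence $\E[W_a^2|\bar\xi_i|^3]\le2\E|\bar\xi_i|^3$ and $\E[W_a^2N_a]\le2\beta$. Expanding the squares, and using $\tau_1^2\le\bar\xi_1^4+n^{-2}$, gives
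\[
\E[W_a^2H_a^2]\le n\E[\xi_1^2\tau_1^2]+n^2\E\xi_1^2\,\E\tau_1^2+2n^2(\E\xi_1\tau_1)^2\le5\beta .
\]
Products from different blocks factorize. Now bound $L^2$ and $W_*^2$ by constant multiples of the sums of squares of their terms. Every term in the resulting bound for $D$ avoids some block and has mean at most $C\beta$. Therefore
\begin{equation}\label{eq:D}
D\le D_1+D_2+D_3,\qquad D_a\ge0\text{ avoids }\mathcal B_a,\qquad \E D_a\le C\beta .
\end{equation}

\emph{Step 2: a good event.} Let $c_0=1/100$. Let $\Omega$ be the event on which (\ref{eq:hyp}) holds, $D\le c_0$ and $W_*\max_i|\xi_i|\le c_0$. Let $W_*^{(i)}\ge1$ be $W_*$ with $\xi_i$ replaced by zero. If $W_*^{(i)}|\xi_i|\le c_0/2$, then $W_*\le2W_*^{(i)}$ and so $W_*|\xi_i|\le c_0$. By independence and Rosenthal's inequality,
\[
P(W_*|\xi_i|>c_0)\le(2/c_0)^q\,\E(W_*^{(i)})^q\,\E|\xi_i|^q\le C\beta/n .
\]
Together with (\ref{eq:D}), this shows that $P(\Omega^c)\le C\beta$.

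\emph{Step 3: comparison with a self-normalized sum.} Put $v=\xi+R$ and $\nu=\|\xi\|$, and work on $\Omega$. There $\xi_i=\bar\xi_i$ for all $i$. Since $0\le1-n\E\bar\xi_1^2\le\beta$,
\begin{equation}\label{eq:nu}
(\nu-1)^2\le(\nu^2-1)^2\le4\Big(\beta^2+\sum_aH_a^2\Big)\le4D/W_*^2 .
\end{equation}
Also $|\sum_iR_i|\le D$ and $W_*\|R\|\le D$. Hence $\nu$ and $\|v\|$ lie in $[1/2,2]$. With $u$ and $t$ as in Lemma \ref{lem:EL}, it follows that
\[
|t|\le2W_*,\qquad |t-W/\nu|\le2\Big|\sum_iR_i\Big|+4|W|\,\|R\|\le6D,
\]
and
\[
|t|\max_i|u_i|\le4W_*\big(\max_i|\xi_i|+\|R\|\big)\le8c_0,\qquad
t^2\sum_i|u_i|^3\le128\,W_*^2\Big(\sum_aN_a+\|R\|^3\Big)\le CD .
\]
Lemma \ref{lem:EL} gives $|\varrho(v)-W/\nu|\le C_1D$ on $\Omega$. By (F2) and Step 2,
\begin{equation}\label{eq:red}
|P(\varrho(v)\le x)-\Phi(x)|\le C\beta+P(\Omega_x),\qquad \Omega_x=\Omega\cap\{|W/\nu-x|\le C_1D\}.
\end{equation}

\emph{Step 4: concentration.} Fix $x$ with $|x|\le\beta^{-1/2}$ and put $\eta_i=\xi_i-x\xi_i^2/2$. On $\Omega_x$ we have $|x|\le CW_*$. So (\ref{eq:nu}) and (\ref{eq:D}) give
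\begin{equation}\label{eq:eta}
\Big|\sum_i\eta_i-\frac x2\Big|=\Big|W-x\nu-\frac x2(\nu-1)^2\Big|\le CD\le C_2\max_aD_a\quad\text{on }\Omega_x .
\end{equation}
Let $u_0=8\beta\le1$. Then $n\E[\xi_1^2;|\xi_1|>u_0]\le\beta u_0^{2-q}\le1/8$ and $P(|\xi_1|>u_0)\le1/(nu_0^2)\le1/64$. Consequently $\E[(\xi_1-\xi_2)^2;|\xi_1|>u_0]\le1/(4n)$, and
\[
\E\big[(\xi_1-\xi_2)^2;\ |\xi_1|\le u_0,\ |\xi_2|\le u_0\big]\ge1/n .
\]
We have $\eta_1-\eta_2=(\xi_1-\xi_2)\{1-x(\xi_1+\xi_2)/2\}$ and $|x|u_0\le1/2$. Thus $|\xi_1-\xi_2|/2\le|\eta_1-\eta_2|\le3u_0$ on the event in the last display. Applying (F3) with $\max(w,3u_0)$ in place of $u$ yields
\[
\sup_yP\Big(\Big|\sum_{i\in\mathcal B_a}\eta_i-y\Big|\le w\Big)\le C(w+\beta),\qquad w\ge0 .
\]
Condition on the observations outside $\mathcal B_a$, which fixes $D_a$. By (\ref{eq:eta}) and (\ref{eq:D}),
\[
P(\Omega_x)\le\sum_aP\Big(\Big|\sum_i\eta_i-\frac x2\Big|\le C_2D_a\Big)\le C\sum_a(\E D_a+\beta)\le C\beta .
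\]
With (\ref{eq:red}), this proves the bound for $|x|\le\beta^{-1/2}$. The remaining $x$ follow by monotonicity, since $1-\Phi(\beta^{-1/2})\le\beta$. \done

\subsection*{Proofs of the theorems}

\pf{Proof of Theorem \ref{thm:single}.} (i) The variable $T=2G(Y)-1$ is uniform on $[-1,1]$. Since $\E X=0$ and $\delta_X=1$, we have $\phi_1(Z)=2H(X,T)$, where
\[
H(x,t)=xt+2\E[X;T>t]-\gamma_1\E|x-X'| .
\]
Put $a=1-|\gamma_1|$. The function $x\mapsto\E|x-X'|$ is $1$-Lipschitz. So, for $t\ge1-a/4$, all difference quotients of $H(\cdot,t)$ are at least $3a/4$. Let $x_0$ be the zero of $H(\cdot,1)$. Then
\[
H(x_0,t)=H(x_0,t)-H(x_0,1)=2\E[X-x_0;T>t].
\]
The event $E=\{T>1-a/4\}$ has probability $a/8$. Put $\mu=\E[|X-x_0|;E]$, which is finite, and is positive because $F$ is continuous. On $E$,
\[
\tfrac{3a}4|X-x_0|\le|H(X,T)-H(x_0,T)|\le\tfrac12|\phi_1(Z)|+2\mu .
\]
Integration over $E$ and the Cauchy--Schwarz inequality give $3a\mu/4\le(\sigma_1/2)\sqrt{a/8}+a\mu/4$. Hence $\sigma_1\ge\sqrt{8a}\,\mu>0$. If the density is bounded by $B$, then
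\[
\mu\ge\int_0^\infty(a/8-2Bu)_+\,du=\frac{a^2}{256B},
\]
and the stated bound follows from $256/\sqrt8<91$.

(ii) We have $V_i(k)=\phi_1(Z_i)+\rho_i(k)$, and $\|\rho(k)\|_*=o_p(\sqrt n)$ by Lemma \ref{lem:U} with $p=1$. Take $b_n$ from (F1). Then $\|\rho(k)\|_*=o_p(b_n)$, and Lemma \ref{lem:EL} applied to $V(k)/b_n$ gives the limit.

For the sufficient condition, note that any centered, nonzero $\zeta$ with $P(|\zeta|>u)=O(u^{-2})$ is in DAN. This is clear if $\E\zeta^2<\infty$. Otherwise the ratio defining DAN has a bounded numerator and a denominator tending to infinity. This applies to $\phi_1(Z)$, by (i) and the bound $|\phi_1(z)|\le4(1+|x|)$.

(iii) Use Lemma \ref{lem:BE} with $\xi_i=\phi_1(Z_i)/(\sigma_1\sqrt n)$ and $R=\rho(k)/(\sigma_1\sqrt n)$. By Lemma \ref{lem:U}(a),(b), its assumptions hold with $\beta=C_M(n^{1-q/2}\sigma_1^{-q}+n^{-1/2}\sigma_1^{-1})$. The second term is at most $C_M$ times the first, because $q\le3$ and $\sigma_1\le C_M$. \done

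\pf{Proof of Theorem \ref{thm:plug}.} The statistic is $\ell(v)$ with $v=V(k)-(\hat\gamma_2-\gamma_2)V(h_2)$. By Lemma \ref{lem:U}, $\sqrt n(\hat\gamma_j-\gamma_j)=n^{-1/2}\sum_i\phi_j(Z_i)+o_p(1)$ for $j=1,2$, and $\|V(h_2)\|=O_p(\sqrt n)$. Thus $v$ is within Euclidean distance $O_p(1)$ of $(\phi_1(Z_i))_{i\le n}$. It follows that $\|v\|^2/n\to\sigma_1^2$ in probability and that $\max_i|v_i|=o_p(\sqrt n)$. On the other hand,
\[
n^{-1/2}\sum_iv_i=\sqrt n\,U_n(h_2)(\hat\Delta-\Delta)\dto N(0,\sigma^2).
\]
Lemma \ref{lem:EL}, applied to $v/(\sigma_1\sqrt n)$, gives the limit $\kappa\chi^2_1$.

If $X$ and $Y$ are independent, then $\gamma_1=\gamma_2=0$ and
\begin{equation}\label{eq:indphi}
\phi_1(Z)=2\tilde X\{2G(Y)-1\},\qquad \phi_2(Z)=2\tilde Y\{2F(X)-1\}.
\end{equation}
Since $2\E[\tilde X\{2F(X)-1\}]=1$, and likewise for $Y$, we get $\E\phi_1\phi_2=1$. Therefore
\begin{equation}\label{eq:ind}
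\sigma^2=\sigma_1^2+\sigma_2^2-2,\qquad \sigma_1^2=\frac{4\Var X}{3\delta_X^2}\ge1 .
\end{equation}
The inequality is Cauchy--Schwarz, with equality for uniform $X$. For normal $X$ we have $\sigma_1^2=\pi/3$. For $Y=U^m$ we have $\Var Y=m^2/\{(2m+1)(m+1)^2\}$ and $\delta_Y=2m/\{(m+1)(m+2)\}$, so $\sigma_2^2=(m+2)^2/\{3(2m+1)\}$. Both values of $\kappa$ follow. \done

\pf{Proof of Theorem \ref{thm:wilks}.} In case (i), take $b_n$ from (F1) for $\phi(Z)$. Lemma \ref{lem:J} with $p=4/3$ gives $\|r\|_*=o_p(\sqrt n)$, and $\|\eps_ne\|_*=o_p(\sqrt n)$ as well. Both are $o_p(b_n)$. In case (ii), take $b_n=\eps_n\sqrt n$. Then $\|r\|_*=O_p(n^{2/p-1})=o_p(b_n)$. In both cases the vector
\[
v_i=(J_i+\eps_ne_i-\Delta)/b_n=\{\phi(Z_i)+\eps_ne_i+r_i\}/b_n
\]
satisfies the assumptions of Lemma \ref{lem:EL}, with $\sum_iv_i\dto N(0,1)$. This proves the chi-square limit.

Replacing $\Delta$ by $\Delta+ub_n/n$ subtracts $u/n$ from each $v_i$. By Lemma \ref{lem:EL}, the signed root becomes $\sum_iv_i-u+o_p(1)$, uniformly for bounded $u$. The set $I_{n,\eps_n}$ is an interval, being an EL region for a mean. Its length is therefore $\{2(\chi^2_{1,1-\alpha})^{1/2}+o_p(1)\}b_n/n$. If $\sigma<\infty$, then $b_n^2\sim n(\sigma^2+\eps_n^2)$, which gives the stated length.

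Under the tail condition in the last assertion, all moments of order $p<2$ are finite. If $\sigma>0$, then $\phi(Z)\in\mathrm{DAN}$ as in the proof of Theorem \ref{thm:single}(ii), and (i) applies. If $\sigma=0$, then (ii) applies with any $p<2$ such that $3/2-2/p>c$. \done

\pf{Proof of Theorem \ref{thm:rate}(i).} Put $s^2=\sigma^2+\eps^2$. We may assume $s>0$. Since $s\le C_M$, we may also assume that $n$ exceeds a constant depending on $(q,M)$. Consider the event $E_n\cap\{Q\le\E A_1^2+1\}$. Its complement has probability at most $C_Mn^{1-q/2}$. This follows from Chebyshev's inequality for $\sum_iA_i$, from Lemma \ref{lem:U}(b) for $\Theta$, and from the von Bahr--Esseen inequality with exponent $q/2$ for $Q$. On this event, (\ref{eq:r}) and Lemma \ref{lem:U}(b) give
\[
\Big|\sum_ir_i\Big|\le C_M\Lambda^2,\qquad \|r\|\le C_M\Lambda,
\]
with $\Lambda$ of the form required in Lemma \ref{lem:BE}. Apply that lemma with
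\[
\omega_i=(Z_i,e_i),\qquad \xi_i=\frac{\phi(Z_i)+\eps e_i}{s\sqrt n},\qquad R=\frac r{s\sqrt n},\qquad \beta=C_M\,n^{1-q/2}s^{-q}.
\]
This $\beta$ is admissible for large $C_M$, because each of $n\E|\xi_1|^q$, $n^{1-q/2}$ and $1/(s\sqrt n)$ is at most a constant depending on $(q,M)$ times $n^{1-q/2}s^{-q}$. \done

\pf{Proof of Theorem \ref{thm:rate}(ii).} We compare a bounded law with a contaminated version of it. Put
\[
s_0^2=\sigma_0^2+\eps^2,\qquad b=\max(s_0\sqrt n,\ n^{1/q}),\qquad K=10^4,\qquad L=Kb .
\]
Choose $m$ so that (\ref{eq:power}) equals $\sigma_0^2$. For $0\le\pi\le1/n$, define a law $P_\pi$ as follows. The coordinates are independent and $Y=U^m$. The variable $X$ is uniform on $[-1,1]$ with probability $1-\pi$, and uniform on $\{L\le|x|\le2L\}$ with probability $\pi$. Every $P_\pi$ has $\Delta=0$. By (\ref{eq:ind}) it has $\sigma\ge\sigma_0$, with equality for $\pi=0$.

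Let $N$ be the number of $i$ with $|X_i|\ge L$, and let $\mathcal A=\{\ell_{n,\eps}(0)\le\chi^2_{1,0.95}\}$. We claim that for large $n$, uniformly in $\eps$,
\begin{equation}\label{eq:one}
P_\pi(\mathcal A\mid N=1)\le0.15 .
\end{equation}
The conditional law does not depend on $\pi>0$, so we prove this for $\pi=1/n$, where $P_\pi(N=1)\ge1/3$. In this paragraph and the next, implied constants may depend on $\sigma_0$. We have $L=O(\sqrt n)$, $\E X=0$, $\E X^2=O(1)$ and $\delta_X=2/3+O(L/n)$. By Lemma \ref{lem:J}, $\|r\|_*=O_p(1)$. Since $b\ge n^{1/q}$, for large $n$ we have $\|r\|_*\le b/2$ with conditional probability at least $0.95$.

By symmetry, assume that the outlier is $X_n$. Put $\zeta_i=\phi(Z_i)+\eps e_i$, with $\phi$ computed under $P_{1/n}$. By (\ref{eq:indphi}), $\phi$ is odd in $x$, and on $|x|\le1$ it differs by $O(L/n)$ from the influence function under $P_0$. Conditionally, $\zeta_1,\dots,\zeta_{n-1}$ are therefore i.i.d.\ and centered, with second moment at most $2\sigma_0^2+\eps^2+O(L^2/n^2)\le3b^2/n$. The vector they form has $\|\cdot\|_*^2$ of mean at most $12b^2$. Its norm $\|\cdot\|_*$ is thus at most $16b$ with probability at least $0.95$. Also $|2G(Y_n)-1|\ge0.05$ with probability $0.95$, and then (\ref{eq:indphi}) gives $|\zeta_n|\ge L/10$ for large $n$.

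Hence, with conditional probability at least $0.85$, the vector $v=(\zeta+r)/b$ satisfies
\[
\|(v_1,\dots,v_{n-1})\|_*\le17,\qquad |v_n|\ge999 .
\]
Take $\lambda=\sgn(v_n)/34$ in (\ref{eq:ell}), and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. This gives
\[
\ell_{n,\eps}(0)=\ell(v)\ge2\log(1+999/34)-3/2>4>\chi^2_{1,0.95},
\]
which proves (\ref{eq:one}).

Now take $\pi=L^{-q}$, so that
\[
n\pi=K^{-q}\min\{1,\ n^{1-q/2}s_0^{-q}\}<0.05 .
\]
Under $P_0$ and $P_\pi$ we have $\E|X|^q\le9$ and $\delta_X\ge1/2$. Both laws thus belong to $\mathcal P(q,M_0,\sigma_0)$ for some $M_0$ that does not depend on $n$ or $\eps$. Further, $P_\pi(N\ge1)\ge n\pi/2$ and $P_\pi(N\ge2)\le(n\pi)^2/2$. With (\ref{eq:one}), this gives $P_\pi(\mathcal A\mid N\ge1)\le0.2$.

If $P_0(\mathcal A)<0.7$, the error under $P_0$ exceeds $0.25$ and we are done. Otherwise, since $P_\pi(\mathcal A\mid N=0)=P_0(\mathcal A)$,
\[
P_0(\mathcal A)-P_\pi(\mathcal A)=P_\pi(N\ge1)\{P_0(\mathcal A)-P_\pi(\mathcal A\mid N\ge1)\}\ge n\pi/4 .
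\]
One of the two probabilities then differs from $0.95$ by at least $n\pi/8$. This proves (ii) with $c=K^{-3}/8$. The final assertion of the theorem is the case $\sigma_0=0$ of (i) and (ii).

The same argument applies to $\ell_1(0)$. Take $m=1$, $\eps=0$ and $b=\sqrt n$, and replace $\phi$ and $r$ by $\phi_1$ and $\rho(k)/\delta_X$. All the laws $P_\pi$ have $\gamma_1=0$ and $\sigma_1\ge1$, and $\sigma_1=1$ under $P_0$. Hence the order $n^{1-q/2}$ in Theorem \ref{thm:single}(iii) is attained. \done

\pf{Proof of Theorem \ref{thm:length}.} Let $P_0$ be uniform on $[-1,1]^2$. Put $L=n^{1/q}$ and $\pi=\eta/n$. Let $P_1$ be the mixture that gives weight $1-\pi$ to $P_0$ and weight $\pi$ to the uniform law on $[L,L+1]\times[1,2]$. Under $P_1$, the $q$th moments are bounded by an absolute constant and $\delta_X,\delta_Y\to2/3$. So both laws lie in $\mathcal P(q,M,0)$ for large $n$.

Pairs drawn from the same component contribute nothing to $\E h_1$. Hence, under $P_1$, $\gamma_1=2\pi(1-\pi)(L+1/2)/\delta_X$, and similarly $\gamma_2=O(1/n)$. Thus $\Delta(P_1)\sim3\eta\,n^{1/q-1}$, while $\Delta(P_0)=0$. The laws of the two samples are within total variation distance $n\pi=\eta$. Under $P_0$, the interval $I_n$ therefore contains both $0$ and $\Delta(P_1)$ with probability at least $1-2\alpha-\eta-o(1)$. \done

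\end{document}
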